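# The Identifying Degree of Factor Analysis and of Confounded Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hollering, Misra and Sturma identify causal effects by searching for formulas of bounded degree. They ask how the necessary degree depends on the model, and they name factor analysis as a further application. We determine this degree, up to a factor $p^3$, for every factor analysis model with $p$ variables and $k$ factors below the Ledermann bound. It is polynomial in $p$ precisely when the model has $\Omega(p)$ degrees of freedom. For models with one degree of freedom we compute it exactly. The values are $3,\ 44,\ 1975,\ 335878,\dots$, and they grow like $p^{(1/2+o(1))p}$. Up to a factor $k+1$, the same numbers give the identifying degree of a direct effect in an acyclic mixed graph on $p+k+1$ nodes.

## 1 Introduction

A causal effect is rationally identifiable if it is a quotient of two polynomials in the observed covariances. Whether such a formula can be found, or even written down, depends on its degree. We study this degree in two classes of linear models. The first is specified by an acyclic mixed graph $G=(V,D,B)$ and consists of the covariance matrices
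$$\Sigma=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}. \tag{1}$$
The direct effects $\Lambda=(\lambda_{uv})$ are supported on the directed edges. The error covariances $\Omega=(\omega_{uv})$ are supported on the diagonal and the bidirected edges.

The second class is factor analysis, in which $k\ge1$ latent causes act on $p>k$ observed variables:
$$\Sigma=\Psi+LL^\top,\qquad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_p),\quad L\in\mathbb R^{p\times k}. \tag{2}$$
Since $L$ can be rotated, the targets here are the error variances $\psi_i$. Throughout, we write
$$c=p-k,\qquad t=\binom{c+1}{2},\qquad e=t-p.$$
Thus $e$ is the number of *degrees of freedom* of (2). The condition $e\ge1$ says that $k$ is strictly below the bound $p+\frac12-\sqrt{2p+\frac14}$ of Ledermann (1937).

**Example 1.1.** An observational study records treatments $T_1,\dots,T_k$, intermediate outcomes $1,\dots,p$, and a final outcome $y$. Every treatment affects every outcome and is confounded with it. That is, $T_a\to v$ and $T_a\leftrightarrow v$ for all $a$ and all $v\in\{1,\dots,p,y\}$. The only other edges are $1\to y$ and $j\leftrightarrow y$ for $j=k+2,\dots,p$. We call this graph $G_{p,k}$. The effect of interest is $\lambda_{1y}$.

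Rational identifiability can be decided with Gröbner bases (García-Puente et al., 2010); see Dörfler et al. (2024) for complexity results on identification. Hollering, Misra and Sturma (2026) restrict the search to polynomials of a prescribed degree, and they allow each formula to use the parameters identified before it. The reach of their method is therefore governed by the *identifying degree*, the least degree for which such a sequence of formulas exists. They pose its growth as their main open problem, and they list factor analysis among the models to which the method extends.

For factor analysis, two classical results leave a wide gap. If $p\ge2k+1$, then a minor of size $k+1$ identifies $\psi_i$ (Anderson and Rubin, 1956). If only $e\ge1$, then $\Psi$ is still generically unique (Bekker and ten Berge, 1997), but this theorem comes without a formula. Drton, Sturmfels and Sullivant (2007) studied the polynomial constraints of the model using Gröbner bases and resultants. We know of no earlier lower bound on the identifying degree beyond $k+1$. Nor do we know of a polynomial upper bound when $k/p$ tends to a constant larger than $1/2$.

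In this paper, we treat the whole range $e\ge1$. Let $\mathrm{ID}_{p,k}$ denote the identifying degree of $\psi_1$ in (2). Our results can be summarized as follows.

**Theorem 1.2.** *Suppose that $e\ge1$.*

1. *We have $\ p^{-2}(c/6)^{p/e}\le \mathrm{ID}_{p,k}\le 2p^3c^{\,p/e-1}$.*
2. *If $e=1$ and $c\ge4$, then*
$$\mathrm{ID}_{p,k}=\frac p2\cdot\frac{t!}{\prod_{1\le i\le j\le c}(i+j-1)}-k\Big\lceil\frac c2\Big\rceil .$$
3. *The effect $\lambda_{1y}$ in $G_{p,k}$ is rationally identifiable. Its identifying degree lies between $\mathrm{ID}_{p,k}$ and $(k+1)\,\mathrm{ID}_{p,k}$.*

In particular, degree $2p^3$ suffices for all $k\le p-2\sqrt p$, far beyond the Anderson–Rubin range. Closer to the Ledermann bound, the degree passes from polynomial to superexponential. The lower bounds concern the formulas themselves, so no change of weighting, monomial order or identification order avoids them.

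**Example 1.3.** Take $k=14$ treatments in Example 1.1. With $p=29$ intermediate outcomes, $\lambda_{1y}$ is identified in degree at most $225$. With $p=20$ it remains rationally identifiable, but every sequence of identifying polynomials that reaches it contains one of degree at least $335\,878$.

Section 2 defines the identifying degree, and Section 3 collects the tools we use. Section 4 compares the identifying degree with the geometric degree of the model. The main results are in Section 5, and Section 6 transfers them to mixed graphs. Section 7 relates them to known criteria. All proofs are given in the Appendix.

## 2 Rational Identifiability

Let $\theta$ be the set of parameters of (1) or (2), and let $\sigma$ be the set of entries of $\Sigma$. A polynomial in $(\theta,\sigma)$ *vanishes on the model* if it becomes zero when the parametrization is substituted for $\sigma$. We use the definition of Hollering et al. (2026), stated for one parameter at a time.

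**Definition 2.1.** An *identifying polynomial* for $q\in\theta$ given $\theta_{\rm id}\subseteq\theta\setminus\{q\}$ is a real polynomial
$$q\,a(\theta_{\rm id},\sigma)-b(\theta_{\rm id},\sigma)$$
that vanishes on the model, while $a$ does not. The *identifying degree* $\mathrm{ID}(q)$ is the least $d$ for which there are distinct parameters $q_1,\dots,q_r=q$ such that each $q_j$ has an identifying polynomial of total degree at most $d$ given $\{q_1,\dots,q_{j-1}\}$.

If all parameters of a mixed graph are rationally identifiable, then $\max_q\mathrm{ID}(q)$ is the number $\mathrm{ID}_G$ of Hollering et al. In (2), all $\psi_i$ have the same identifying degree $\mathrm{ID}_{p,k}$ by symmetry.

Let $\mathrm{Sym}_p$ be the space of complex symmetric $p\times p$ matrices. Let $\mathcal Y\subseteq\mathrm{Sym}_p$ be the variety of matrices $\Gamma=(\gamma_{ij})$ of rank at most $k$. We write $x=(\gamma_{ij})_{i<j}$ for the off-diagonal entries, and $\mathcal X\subseteq\mathbb C^{\binom p2}$ for the closure of the image of $\mathcal Y$ under $\Gamma\mapsto x$. Both varieties are irreducible cones. For $\Gamma=LL^\top$, the entries $x$ are observed and $\psi_i=\sigma_{ii}-\gamma_{ii}$.

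**Lemma 2.2.** *For $d\ge1$, the following are equivalent.*

1. *$\mathrm{ID}_{p,k}\le d$.*
2. *There are $a,b\in\mathbb C[\sigma]$ with $\deg b\le d$ such that $\psi_1a-b$ vanishes on the model and $a$ does not.*
3. *For some $d'\le d$, there are forms $a,b\in\mathbb C[x]$ of degrees $d'-1$ and $d'$ such that $\gamma_{11}a-b$ vanishes on $\mathcal Y$ and $a$ does not.*

**Remark 2.3.** An expression built with $+,-,\times,\div$ from constants and $m$ occurrences of covariances is a quotient of polynomials of degree at most $m$. By Lemma 2.2, any such expression for $\psi_1$ has $m\ge\mathrm{ID}_{p,k}$.

## 3 Degrees of Varieties

We use three standard facts.

**Proposition 3.1.** *Let $W$ be an irreducible complex projective variety of dimension $n$ and codimension $r$.*

1. *(Bézout; see Fulton, 1998, Example 12.3.1.) If $W$ is a component of the zero set of a family of forms of degree $d$, then $\deg W\le d^r$.*
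2. *(Chardin, 1989.) The forms of degree $d\ge1$, taken modulo the ideal of $W$, span a space of dimension at most $\deg W\cdot\binom{d+n}{n}$.*
3. *(Mumford, 1976, Theorem 5.11.) If projection from a point $q\in W$ maps $W$ birationally to $W'$, then $\deg W'=\deg W-\operatorname{mult}_qW$.*

The next statement combines the second fundamental theorem for the orthogonal group (Weyl, 1939) with the degree formula of Harris and Tu (1984), whose factors we have regrouped.

**Proposition 3.2.** *For $n\ge c$, the symmetric $n\times n$ matrices of corank at least $c$ form an irreducible cone of codimension $t$. Its ideal is generated by the minors of size $n-c+1$, and its degree is*
$$P(n)=\prod_{1\le i\le j\le c}\frac{n-c+i+j-1}{i+j-1}.$$

The polynomial $P$ has degree $t$ and leading coefficient $g_c/t!$, where
$$g_c=\frac{t!}{\prod_{1\le i\le j\le c}(i+j-1)}.$$
Its roots $c+1-i-j$ lie in $[1-c,c-1]$, sum to zero, and include $0,\dots,c-1$.

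## 4 Invariants and Identifying Polynomials

From now on, let $e\ge1$. Then $\dim\mathcal Y=\binom p2-e$, so some nonzero form vanishes on $\mathcal X$. Such forms are the *invariants* of the model. Let $\delta_{p,k}$ be their least degree.

Differentiating an invariant produces an identifying polynomial. This adapts the classical recovery of a common root from the derivatives of a resultant (Gelfand et al., 1994, Chapter 3).

**Proposition 4.1.** *Let $f$ be an invariant of degree $\delta_{p,k}$, and put $f_{ij}=\partial f/\partial\gamma_{ij}$. Label the variables so that $f_{12}\neq0$. Then*
$$\gamma_{11}f_{12}+\sum_{j\ge3}\gamma_{1j}f_{2j}$$
*vanishes on $\mathcal Y$, and $f_{12}$ does not. Hence $\mathrm{ID}_{p,k}\le\delta_{p,k}$, the map $\mathcal Y\to\mathcal X$ is birational, and $\mathcal X$ has codimension $e$.*

**Example 4.2.** For $k=1$, the tetrad $f=\gamma_{12}\gamma_{34}-\gamma_{13}\gamma_{24}$ gives the familiar formula $\gamma_{11}=\gamma_{13}\gamma_{14}/\gamma_{34}$.

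Conversely, identifying polynomials of low degree yield equations of low degree for $\mathcal X$. This leads to bounds in both directions. The upper bound comes from a dimension count, of the kind that Kumar and Volk (2022) used for non-rigid matrices.

**Proposition 4.3.** *Let $N=\deg\mathcal X$. Then*
$$\frac{N^{1/e}}{k+1}\le\mathrm{ID}_{p,k}\le\delta_{p,k}\le\binom p2N^{1/e}.$$

It remains to estimate $N$. The first formula below is the symmetric analogue of a result of Gesmundo et al. (2016) and Aluffi (2015) for general square matrices. We obtain it from the same recursion.

**Lemma 4.4.** *We have $N=\sum_{j=0}^p(-1)^j\binom pjP(p-j)$. Moreover:*

1. *$N=pg_c/2$ if $e=1$;*
2. *$N^{1/e}\le4p\,c^{\,p/e-1}$;*
3. *$N^{1/e}\ge\frac1{2c}(c/6)^{p/e}$ if $p\le2k+1$.*

## 5 The Identifying Degree up to the Ledermann Bound

Proposition 4.3 and the formula for $N$ determine $\mathrm{ID}_{p,k}$ within a factor smaller than $p^3$. The estimates for $N$ make the growth explicit.

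**Theorem 5.1.** *For all $p,k$ with $e\ge1$,*
$$p^{-2}\Big(\frac c6\Big)^{p/e}\le\mathrm{ID}_{p,k}\le\delta_{p,k}\le2p^3c^{\,p/e-1}.$$

**Corollary 5.2.** *Consider a sequence of models with $e\ge1$ and $p\to\infty$.*

1. *$\mathrm{ID}_{p,k}$ is bounded by a polynomial in $p$ if and only if $p/e$ is bounded.*
2. *If $k\le p-2\sqrt p$, then $\mathrm{ID}_{p,k}\le2p^3$. If $k\le(1-\varepsilon)p$ for a fixed $\varepsilon>0$, then $\mathrm{ID}_{p,k}=O(p^2)$.*
3. *If $k$ is the largest integer with $e\ge1$, then $\mathrm{ID}_{p,k}\ge p^{\Omega(\sqrt p)}$.*
4. *If $e$ is fixed, then $\mathrm{ID}_{p,k}=p^{(1+o(1))p/(2e)}$.*

*The same statements hold for $\delta_{p,k}$.*

The growth is fastest for $e=1$, and here we obtain the exact value.

**Theorem 5.3.** *Let $c\ge4$, $p=\binom{c+1}2-1$ and $k=\binom c2-1$. Then*
$$\mathrm{ID}_{p,k}=\frac{p\,g_c}{2}-k\Big\lceil\frac c2\Big\rceil .$$

The proof uses the classical idea of adjoints of a singular hypersurface. The denominator of a formula for $\psi_1$ has to vanish wherever $\Sigma$ has two decompositions with different values of $\psi_1$. We show that this forces it to be divisible by a polynomial $h(L)$, whose degree we compute. We then show that a smallest rotation-invariant multiple of $h$ is the denominator of a formula.

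## 6 Causal Effects in Mixed Graphs

In $G_{p,k}$, regressing the intermediate outcomes on the treatments leaves a diagonal matrix minus a matrix of rank $k$. Over the complex numbers this is the model (2). For the case $k=1$ of this observation, compare Stanghellini and Wermuth (2005) and Foygel et al. (2012). The next theorem shows that the other covariances and parameters of the graph cannot lower the degree.

**Theorem 6.1.** *If $e\ge1$, then the effect $\lambda_{1y}$ in $G_{p,k}$ satisfies*
$$\mathrm{ID}_{p,k}\le\mathrm{ID}(\lambda_{1y})\le(k+1)\,\mathrm{ID}_{p,k}.$$

| $p$ | $k$ | Nodes of $G_{p,k}$ | $g_c$ | $N$ | $\mathrm{ID}_{p,k}$ |
|---:|---:|---:|---:|---:|---:|
| 5 | 2 | 8 | 2 | 5 | 3 |
| 9 | 5 | 15 | 12 | 54 | 44 |
| 14 | 9 | 24 | 286 | 2 002 | 1 975 |
| 20 | 14 | 35 | 33 592 | 335 920 | 335 878 |
| 27 | 20 | 48 | 23 178 480 | 312 909 480 | 312 909 400 |

*Table 1: Models with one degree of freedom. The last column follows from Proposition 7.1 in the first row, and from Theorem 5.3 in the others.*

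**Remark 6.2.** Trek monomials in $G_{p,k}$ have degree at most $5$. With input degree $d$, Algorithm 1 of Hollering et al. (2026) therefore inspects only polynomials of total degree at most $5d$. It cannot find $\lambda_{1y}$ unless $d\ge\mathrm{ID}_{p,k}/5$. The value $d=5$ used in their experiments is thus too small for $G_{9,5}$. Decomposing the graph into mixed components does not help, because its bidirected part is connected.

## 7 Comparison to Existing Sufficient Criteria

The Anderson–Rubin formula has the least possible degree, and no formula of that degree exists outside its range.

**Proposition 7.1.** *We have $\mathrm{ID}_{p,k}\ge k+1$, with equality if and only if $p\ge2k+1$.*

For graphs with at most $s$ parents per node, Hollering et al. (2026) bound the degree of the half-trek criterion (Foygel et al., 2012) by $2s+1$. For the auxiliary cutset criterion (Kumor et al., 2020), their bound is $O(s^4)$. The criterion of Bekker and ten Berge, which also enters the extended matching criterion of Sturma et al. (2025), admits no bound of this kind. It only requires checking that $e\ge1$. Yet each variable in (2) has $k$ parents, and for $e=1$ the degree is $k^{(1/2+o(1))k}$.

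## 8 Conclusion

The identifying degree of factor analysis is governed by the ratio $p/e$ of variables to degrees of freedom. Formulas of polynomial degree exist up to $k=p-(1+\varepsilon)\sqrt{2p}$ for every fixed $\varepsilon>0$, and the constant $\sqrt2$ cannot be lowered. The same transition occurs for a direct effect in a mixed graph whose directed paths have at most two edges.

Theorem 6.1 concerns this single effect; the treatment effects in $G_{p,k}$ are not rationally identifiable. Our lower bounds apply to degrees and to written expressions, and they do not exclude fast numerical methods. The main remaining question is the exponent in the polynomial range. For $k\sim\alpha p$ with $1/2<\alpha<1$, we only place $\mathrm{ID}_{p,k}$ between linear and quadratic order.

# Appendix

## A Proofs of Sections 2–4 and of Theorem 5.1

**Proof of Lemma 2.2.** The pairs $(\psi,LL^\top)$ with real parameters are Zariski dense in the irreducible cone $\mathbb C^p\times\mathcal Y$. On this cone we may also use $(\sigma_{11},\dots,\sigma_{pp},\Gamma)$ as coordinates.

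(1)⇒(2). The first parameter of a sequence as in Definition 2.1 is a rational function of $\Sigma$. It is not an entry of $L$, since $L$ and $-L$ give the same $\Sigma$. Hence it is some $\psi_i$, and we relabel.

(2)⇒(3). The homogeneous components satisfy $\psi_1a_{j-1}=b_j$ on the model. Choose $j$ such that $a_{j-1}$ does not vanish there. Then $b_j\ne0$, so $j\le d$. Moreover,
$$\gamma_{11}a_{j-1}=\sigma_{11}a_{j-1}-b_j.$$
Substitute constants for $\sigma_{11},\dots,\sigma_{pp}$ such that $a_{j-1}$ remains nonzero on $\mathcal Y$. Passing to homogeneous components again gives (3).

(3)⇒(1). Taking real or imaginary parts of the coefficients, we may assume that $a$ and $b$ are real. Then $\psi_1a-(\sigma_{11}a-b)$ is a homogeneous identifying polynomial of degree $d'$. ∎

**Proof of Proposition 4.1.** The nonzero form $f_{12}$ has smaller degree than $f$, so it does not vanish on $\mathcal X$. Given $\Gamma\in\mathcal Y$, add $s$ times the first row to the second row, and do the same with the columns. The result $\Gamma(s)$ lies in $\mathcal Y$. Its $(2,j)$ entry is $\gamma_{2j}+s\gamma_{1j}$ for $j\neq2$, and the entries outside the second row and column are unchanged. Differentiating $f(\Gamma(s))=0$ at $s=0$ gives the stated relation.

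By Lemma 2.2, $\mathrm{ID}_{p,k}\le\delta_{p,k}$. By symmetry, every $\gamma_{ii}$ is a rational function of $x$ on $\mathcal Y$. Thus $\mathcal Y\to\mathcal X$ is birational and $\dim\mathcal X=\binom p2-e$. ∎

**Proof of Proposition 4.3.** Let $d=\mathrm{ID}_{p,k}$. Lemma 2.2 and symmetry give relations $\gamma_{ii}a_i=b_i$ of degree $d$ for all $i$. Consider the matrix with diagonal entries $b_i$ and off-diagonal entries $a_i\gamma_{ij}$. Its minors of size $k+1$ are forms in $x$ of degree $(k+1)d$, and they vanish on $\mathcal X$.

If $x$ is a common zero of these minors and all $a_i(x)\neq0$, then dividing each row $i$ by $a_i(x)$ gives a matrix in $\mathcal Y$ above $x$. So the zero set agrees with $\mathcal X$ on an open set that meets $\mathcal X$. Hence $\mathcal X$ is one of its components, and $N\le((k+1)d)^e$ by Proposition 3.1(1).

For the upper bound, put $M=\binom p2$. The projectivization of $\mathcal X$ has dimension $n=M-1-e$. For $m=\lfloor MN^{1/e}\rfloor$, the space of forms of degree $m$ has dimension
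$$\binom{m+M-1}{M-1}=\binom{m+n}{n}\prod_{j=n+1}^{M-1}\Big(1+\frac mj\Big)\ge\binom{m+n}{n}\Big(1+\frac mM\Big)^e>N\binom{m+n}n .$$
By Proposition 3.1(2), a nonzero form of degree $m$ vanishes on $\mathcal X$. ∎

**Proof of Lemma 4.4.** For $c\le n\le p$ and $0\le j\le n$, delete the first $j$ diagonal entries from the symmetric $n\times n$ matrices of corank at least $c$. Let $\mathcal Y_{n,j}$ be the closure of the image, and let $N(n,j)$ be the degree of this cone. Then $N(n,0)=P(n)$, $N(c,j)=1$ and $N(p,p)=N$.

Let $n>c$ and $j<n$. The matrix unit at position $(j+1,j+1)$ defines a point $q\in\mathbb P\mathcal Y_{n,j}$. Projection from $q$ maps this variety to $\mathbb P\mathcal Y_{n,j+1}$. The projection is birational by Proposition 4.1 for $(n,n-c)$, which applies because $t-n\ge1$.

On the chart where the $(j+1,j+1)$ entry is $1$, write $v$ for the rest of that column and $\Gamma'$ for the complementary block. The Schur complement $\Gamma'-vv^\top$ has the same corank as the full matrix. The automorphism $(\Gamma',v)\mapsto(\Gamma'-vv^\top,v)$ also induces an automorphism of the retained coordinates. It identifies the chart of $\mathbb P\mathcal Y_{n,j}$ with $\mathcal Y_{n-1,j}\times\mathbb C^{n-1}$, and it sends $q$ to the origin. The multiplicity of a cone at its vertex is its degree. Hence Proposition 3.1(3) gives
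$$N(n,j+1)=N(n,j)-N(n-1,j).$$
The sums $\sum_i(-1)^i\binom jiP(n-i)$ satisfy the same recursion. They have the same boundary values, since $P(c)=1$ and $P(0)=\dots=P(c-1)=0$. This proves the formula for $N$.

Write $\Delta Q(z)=Q(z+1)-Q(z)$, so that $N=\Delta^pP(0)$. Both $\Delta^pP$ and the derivative $P^{(p)}$ have degree $e$ and leading coefficient $g_c/e!$.

(1) Let $e=1$. The roots of $P$ sum to zero, so $P$ has no term of degree $p=t-1$. The value of $\Delta^pz^{p+1}$ at $0$ is $(p+1)!\,p/2$. Hence $N=pg_c/2$.

For (2) and (3), we first estimate $g_c/e!$. Put $\Pi=\prod_{i\le j}(i+j-1)$. Its $t$ factors have mean $c$, so $\Pi\le c^t$. By convexity of $z\log z$, we also have $\Pi\ge\prod_{j=1}^c j^j\ge((c+1)/2)^t$. The number $t!/e!$ is the product of the $p$ largest factors of $t!$, so it lies between $(t!)^{p/t}\ge(t/3)^p$ and $t^p$. Using $t=p+e=c(c+1)/2$, we obtain
$$\frac1c\Big(\frac c6\Big)^{p/e}\le\Big(\frac{g_c}{e!}\Big)^{1/e}\le\frac2c\,c^{\,p/e}. \tag{3}$$

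(2) By the mean value theorem for finite differences, $N=P^{(p)}(\xi)$ for some $\xi\in[0,p]$. By Rolle's theorem, all roots of $P^{(p)}$ lie in $[1-c,c-1]$. Thus $N\le(g_c/e!)(2p)^e$, and (3) gives the claim.

(3) Suppose that all roots $r$ of a nonconstant polynomial $Q$ have real part at most $\beta$. If $\operatorname{Re}z>\beta-\frac12$, then $|z+1-r|>|z-r|$ for every root, so $\Delta Q(z)\ne0$. Applying this $p$ times shows that all roots of $\Delta^pP$ have real part at most
$$c-1-\frac p2=\frac{p-2k-2}{2}\le-\frac12 .$$
Hence $N\ge(g_c/e!)\,2^{-e}$, and (3) gives the claim. ∎

**Proof of Theorem 5.1.** The upper bound follows from Proposition 4.3 and Lemma 4.4(2). If $p\le2k+1$, the lower bound follows from Proposition 4.3 and Lemma 4.4(3), because $2c(k+1)\le(p+1)^2/2\le p^2$.

Otherwise $p<2c$. Then either $c\le6$, or $t\ge4c>2p$ and so $e>p$. In both cases the claimed lower bound is at most $1$. ∎

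**Proof of Corollary 5.2.** Since $\sqrt p<c<p$, Theorem 5.1 gives (1). If $c\ge2\sqrt p$, then $e>p$. If $c\ge\varepsilon p$, then $p/e=O(1/p)$ and $c^{p/e}\to1$. This gives (2). In (3), we have $\binom c2\le p$, so $e\le c\le\sqrt{2p}+1$. In (4), we have $c\sim\sqrt{2p}$. Both claims now follow from Theorem 5.1. ∎

## B Proof of Theorem 5.3

In this section, $t=p+1$, $c\ge4$ and $\nu=\binom{p+1}2$. The variety $\mathcal X$ is the zero set of an irreducible form $f$ of degree $N=pg_c/2$. Let $\mathcal F\cong\mathcal X\times\mathbb C^p$ be the zero set of $f$ in $\mathrm{Sym}_p$. We call a constructible set *negligible* if its dimension is at most $\nu-3=\dim\mathcal F-2$.

We need to allow decompositions in which some $\psi_i$ is infinite. Give $\mathbb C^{2p}=\bigoplus_{i=1}^p\mathbb C^2$ its standard symplectic form, and let $\mathbb L$ be the variety of Lagrangian subspaces. It contains $\mathrm{Sym}_p$ as the open set of graphs $\{(v,\Sigma v)\}$. A point $\psi\in(\mathbb P^1)^p$ selects a line in each summand, and the sum $\ell_\psi$ of these lines is Lagrangian. For $\psi\in\mathbb C^p$, it is the graph of $\Psi$. Define the projective variety
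$$\mathcal Z=\{(U,\psi)\in\mathbb L\times(\mathbb P^1)^p:\dim(U\cap\ell_\psi)\ge c\},$$
and let $\rho:\mathcal Z\to\mathbb L$ be the projection.

We call $(U,\psi)$ *finite* if $U=\Sigma\in\mathrm{Sym}_p$ and $\psi\in\mathbb C^p$. In this case $U\cap\ell_\psi\cong\ker(\Sigma-\Psi)$. The finite part of $\mathcal Z$ is therefore $\mathcal Y\times\mathbb C^p$, with $\rho(\Gamma,\psi)=\Gamma+\Psi$.

The connected group $H=\mathrm{SL}_2^p$ acts on all these projective varieties, and $\rho$ is equivariant. Every Lagrangian $U$ is transversal to some coordinate Lagrangian, and hence to $\ell_\chi$ for general $\chi\in(\mathbb P^1)^p$. By moving such a $\chi$ to $(\infty,\dots,\infty)$, we can make any finitely many points above $U$ finite at once. Thus local properties and dimension bounds can be checked at finite points.

In particular, every component of $\mathcal Z$ meets the finite part. So $\mathcal Z$ is irreducible of dimension $\nu-1$, and $\rho(\mathcal Z)\cap\mathrm{Sym}_p=\mathcal F$. By Proposition 4.1, $\rho$ is birational onto its image. All fibers of $\mathcal Z\to(\mathbb P^1)^p$ are translates of one another and have codimension $t$ in $\mathbb L$.

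The proof rests on three lemmas. The first describes $\mathcal F$ outside a negligible set.

**Lemma B.1.** *There is a closed set $\mathcal F_0\subset\mathcal F$ such that $\mathcal F_0$ and $\rho^{-1}(\mathcal F_0)$ are negligible, and the following holds for all $\Sigma\in\mathcal F\setminus\mathcal F_0$. At each point of $\rho^{-1}(\Sigma)$, we have $\dim(U\cap\ell_\psi)=c$, the variety $\mathcal Z$ is smooth, and $\rho$ is an immersion. Moreover, $\rho^{-1}(\Sigma)$ consists of*

- *(a) one point, or*
- *(b) two finite points, with $\psi_i\ne\psi_i'$ for all $i$.*

**Proof.** *Step 1: good points.* Call $(U,\psi)$ *good* if $K=U\cap\ell_\psi$ has dimension $c$ and, for every nonempty $J\subseteq\{1,\dots,p\}$, the projection of $K$ to the summands in $J$ has dimension $c$ or dimension larger than $|J|/2$. This notion is $H$-invariant. At a finite point, we identify $K$ with $\ker\Gamma$ and with a $p\times c$ basis matrix of this kernel. The dimension in question is then the rank of the row submatrix $K_J$.

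Matrices of corank larger than $c$ have codimension $c+1$ in $\mathcal Y$. The others form a fiber bundle over the Grassmannian of kernels. For $r=\min(c-1,\lfloor|J|/2\rfloor)$, the locus $\operatorname{rank}K_J\le r$ is empty or has codimension $(|J|-r)(c-r)\ge2$. Hence the points that are not good form a negligible set.

*Step 2: immersion.* At a good finite point, $\mathcal Y$ is smooth with tangent space $\{A:K^\top AK=0\}$. So $\rho$ fails to be an immersion exactly when $K^\top DK=0$ for some diagonal matrix $D\neq0$.

Let $J$ be the support of such a $D$. The columns of $K_J$ span an isotropic subspace for a nondegenerate form, so $\operatorname{rank}K_J\le|J|/2$. Goodness gives $\operatorname{rank}DK=\operatorname{rank}K_J=c$. Therefore $K\mapsto K^\top DK$ is a submersion at $K$, and for fixed $D$ these $K$ have codimension $t$. Up to scale, $D$ has at most $p-1$ parameters. Together with Step 1, this shows that
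$$\{K: K^\top DK=0\text{ for some diagonal }D\ne0\}\ \text{ has codimension at least }2 \tag{4}$$
in the Grassmannian. So $\rho$ is an immersion outside a negligible set.

*Step 3: pairs.* Let $(\Sigma,\psi)$ and $(\Sigma,\psi')$ be distinct good finite points with kernels $K$ and $K'$. Let $J$ be the support of $D=\Psi'-\Psi$. Symmetry of $\Sigma$ gives $K^\top DK'=0$. Also,
$$K\cap\ker D=K\cap K'=K'\cap\ker D.$$
Hence $K_J$ and $K'_J$ have the same rank $c-\dim(K\cap K')$. By orthogonality, this rank is at most $|J|/2$. Goodness now gives $\operatorname{rank}DK=c$ and $K\cap K'=0$.

Fix $\psi$ and $\psi'$. Choose first $K$ and then $K'\subseteq(DK)^\perp$. This prescribes $\Sigma$ on $K\oplus K'$. So the possible $\Sigma$ form a set of dimension at most
$$c(p-c)+c(p-2c)+\binom{p-2c+1}2=\nu-2t.$$
Using $H$, the same bound holds in $\mathbb L$ for any two distinct $\psi,\psi'\in(\mathbb P^1)^p$. The pairs $(\psi,\psi')$ that agree in some coordinate, or that have an infinite coordinate, form a family of dimension $2p-1$. They contribute a set of dimension at most $\nu-2t+2p-1=\nu-3$.

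*Step 4: triples.* Suppose that $\psi,\psi',\psi''$ differ pairwise in every coordinate. Their three Lagrangians are then pairwise transversal. Pairwise transversal triples form one open orbit of $\mathrm{Sp}_{2p}(\mathbb C)$. Indeed, once the first two are moved to $\ell_0$ and $\ell_\infty$, the third is an invertible symmetric matrix, and all of these are congruent.

By Kleiman (1974), general translates of subvarieties of a homogeneous space meet in the expected dimension or not at all. So the three conditions on $U$ define a set of dimension at most $\nu-3t$. All such triples together contribute dimension at most $\nu-3t+3p=\nu-3$.

Let $\mathcal F_0$ be the closure of the set of those $\Sigma$ that arise from the exceptional sets in Steps 1–4. It is negligible. So is its preimage, since $\rho$ is an immersion outside a negligible set. ∎

The map $\rho$ is proper and birational, and $f$ is reduced. In case (a), it follows that $\mathcal F$ is smooth at $\Sigma$ and $df_\Sigma\neq0$. In case (b), $\mathcal F$ is locally the union of two distinct smooth analytic branches. Then $f=f_1f_2$ near $\Sigma$, with $df_1\neq0$ and $df_2\ne0$.

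The second lemma constructs a polynomial that cuts out the points of type (b). Put $\phi(L,\psi)=LL^\top+\Psi$ for $L\in\mathbb C^{p\times k}$.

If $L$ has rank $k$, choose a $p\times c$ matrix $K$ with $L^\top K=0$. We *normalize* $K$ by requiring $\det(K^\top C)=\det[L\mid C]$ for all $p\times c$ matrices $C$. This determines $K$ up to $\mathrm{SL}_c$. Its maximal minors are then, up to fixed signs, the complementary maximal minors of $L$. Let $\kappa_1^\top,\dots,\kappa_p^\top$ be the rows of $K$. Since $\dim\mathrm{Sym}_c=p+1$, we can define a linear form on $\mathrm{Sym}_p$ by
$$w_L(A)=\det\big(\kappa_1\kappa_1^\top,\dots,\kappa_p\kappa_p^\top,\ K^\top AK\big), \tag{5}$$
where the determinant is taken in a fixed basis of $\mathrm{Sym}_c$.

**Lemma B.2.** *There is a nonzero form $h(L)$ of degree $2(N-1)-k(c+1)$ such that $df_{LL^\top}=h(L)\,w_L$. It satisfies $h(LQ)=\det(Q)^{c+1}h(L)$ for $Q\in\mathrm O(k)$.*

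*Suppose that $\phi(L,\psi)\notin\mathcal F_0$. In case (a), $h(L)\neq0$. In case (b), number the branches so that $\phi$ maps a neighborhood of $(L,\psi)$ into $\{f_1=0\}$. Then $h$ is locally a holomorphic unit times $f_2\circ\phi$.*

**Proof.** Replacing $K$ by $KR$, with $R\in\mathrm{GL}_c$, multiplies (5) by $\det(R)^{c+1}$. By the first fundamental theorem for $\mathrm{SL}_c$ (Weyl, 1939), the coefficients of (5) are forms of degree $c+1$ in the maximal minors of $K$. Hence they are forms of degree $k(c+1)$ in $L$, and $w_{LQ}=\det(Q)^{c+1}w_L$.

For $L$ of rank $k$, the form $w_L$ is zero exactly when the matrices $\kappa_i\kappa_i^\top$ are linearly dependent. By (4), this happens in codimension at least $2$. Matrices $L$ of smaller rank have codimension $c+1$. Thus the coefficients of $w_L$ have no common factor.

Both $w_L$ and $df_{LL^\top}$ vanish on the diagonal matrices and on the tangent space of $\mathcal Y$ at $LL^\top$. When $w_L\ne0$, these two spaces span a hyperplane. So $df_{LL^\top}=h(L)w_L$ for a rational function $h$. It is a polynomial because the coefficients of $w_L$ have no common factor. It is nonzero because $f$ is irreducible. Its degree and its behavior under $\mathrm O(k)$ follow from those of $w_L$.

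If $\phi(L,\psi)\notin\mathcal F_0$, then $w_L\neq0$. Since $f$ does not involve the diagonal, $df_{LL^\top}=df_{\phi(L,\psi)}$. The last claims follow from $df\ne0$ in case (a), and from $df=f_2\,df_1$ on the first branch in case (b). ∎

The third lemma controls $h$ when $\psi_i$ tends to infinity. We display row $i$ last. For $L'\in\mathbb C^{(p-1)\times(k-1)}$ and $v\in\mathbb C^{p-1}$, put
$$L(s)=\begin{pmatrix}L'&sv\\0&1/s\end{pmatrix},\qquad L(s)L(s)^\top=\begin{pmatrix}L'L'^\top+s^2vv^\top&v\\v^\top&s^{-2}\end{pmatrix}. \tag{6}$$

**Lemma B.3.** *For general $L'$ and $v$, we have $h(L(s))=O(s^{c-3})$ as $s\to0$.*

**Proof.** Let $K'$ be a normalized kernel matrix for $L'$. Append the row $-s^2v^\top K'$ to it, and call the result $K(s)$. Then $L(s)^\top K(s)=0$. Testing the normalization on matrices $C$ with zero last row shows that $K(s)R$ is normalized when $\det R=\pm1/s$.

Take $A\in\mathrm{Sym}_p$ with zero last row and column, and let $A'$ be its remaining block. Then
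$$w_{L(s)}(A)=\pm s^{-(c+1)}s^4\det\big((\kappa_j\kappa_j^\top)_{j\ne i},\ K'^\top vv^\top K',\ K'^\top A'K'\big),$$
where the $\kappa_j^\top$ are the rows of $K'$. The matrix obtained from $K'$ by appending the row $v^\top K'$ represents a general point of the Grassmannian. By (4), the first $p$ arguments are therefore independent. Choose $A'$ so that the last argument completes them to a basis.

Then $w_{L(s)}(A)$ is a nonzero constant times $s^{3-c}$. On the other hand, $df$ stays bounded, because the off-diagonal entries of $L(s)L(s)^\top$ do. ∎

**Proof of Theorem 5.3.** Put $d_0=N-k\lceil c/2\rceil$.

*Lower bound.* Let $\gamma_{11}a=b$ be a relation of degree $d$ as in Lemma 2.2(3). We claim that $u(L)=a(LL^\top)/h(L)$ is a polynomial. The pairs $(L,\psi)$ with $\phi(L,\psi)\in\mathcal F_0$ have codimension at least $2$. This follows from Lemma B.1, because $L\mapsto LL^\top$ is a submersion into $\mathcal Y$ at every $L$ of rank $k$. So it suffices to show that $u$ is holomorphic near all other pairs.

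In case (a), $h$ does not vanish. In case (b), $\gamma_{11}=\sigma_{11}-\psi_1$ defines a holomorphic function on each branch. Extend these to holomorphic functions $r_1,r_2$ near $\Sigma$ in $\mathrm{Sym}_p$. Since $\psi_1\ne\psi_1'$, the difference $r_1-r_2$ is a unit. The function $b-r_2a$ vanishes on the second branch, so it is a multiple of $f_2$. On the first branch, it equals $(r_1-r_2)a$. Hence $a$ is a multiple of $f_2$ on the first branch, and $u$ is holomorphic by Lemma B.2. This proves the claim.

The polynomial $u$ is nonzero and satisfies $u(LQ)=\det(Q)^{c+1}u(L)$ for $Q\in\mathrm O(k)$. If $c$ is even, then $u$ changes sign when one column of $L$ is negated. Each of its monomials then involves all $k$ columns, so $\deg u\ge k$. For either parity of $c$, the equality $2(d-1)=\deg h+\deg u$ gives $d\ge d_0$.

*Upper bound.* Put $u=1$ if $c$ is odd. If $c$ is even, let $u$ be the minor of $L$ on rows $2,\dots,k+1$. Then $\alpha=hu$ is $\mathrm O(k)$-invariant. By the first fundamental theorem for $\mathrm O(k)$, it is a form of degree $d_0-1$ on $\mathcal Y$. Put $\beta=\gamma_{11}\alpha$. By birationality, $\alpha$ and $\beta$ are rational functions on $\mathcal X$, and hence on $\mathcal F$. We show that both are restrictions of polynomials.

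It suffices to show that, near a general point of each irreducible divisor $E\subset\mathcal F$, they are restrictions of holomorphic functions on $\mathrm{Sym}_p$. To see this, write the function in question as a quotient $m_1/m_2$ of polynomials. A local extension shows that $m_1\in\langle m_2,f\rangle$ in the analytic local ring. By faithful flatness, the same holds in the algebraic local ring. The ideal $\langle m_2,f\rangle$ has no embedded components by Macaulay's unmixedness theorem, so it contains $m_1$.

Let $\Sigma$ be a general point of $E$. In particular, $\Sigma\notin\mathcal F_0$. There are three cases.

*Two points above $\Sigma$.* On each branch, choose $L$ as a holomorphic function of the point. By Lemma B.2, $\alpha=f_2u_1$ on the first branch and $\alpha=f_1u_2$ on the second, with holomorphic $u_1,u_2$. Extend $u_1,u_2$ to a neighborhood of $\Sigma$. Then $f_2u_1+f_1u_2$ extends $\alpha$. The same argument applies to $\beta$.

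*One finite point above $\Sigma$.* Here $\rho$ is a local isomorphism onto the smooth hypersurface $\mathcal F$, so both functions extend.

*One point above $\Sigma$, with $\psi_i=\infty$.* Points of $\mathcal Z$ with two infinite coordinates form a negligible set, so the other coordinates are finite. Then $U\cap\ell_\psi\cong\ker(\Sigma'-\Psi')$, where the primes denote deletion of row and column $i$. Thus $E$ lies in the closure of
$$\{\Sigma:\ \Sigma'=\Psi'+L'L'^\top\text{ for some diagonal }\Psi'\text{ and some }L'\in\mathbb C^{(p-1)\times(k-1)}\}.$$
This closure is irreducible of dimension at most $\nu-t+p-1=\nu-2$, so it equals $E$. Hence $\Sigma$ is the limit of $\phi(L(s),\psi(s))$ along a curve (6) with general $L'$ and $v$. Here $\psi_i(s)=\sigma_{ii}-s^{-2}$, and the other $\psi_j$ are constant.

Since $\mathcal F$ is smooth at $\Sigma$, a function with a pole along $E$ would tend to infinity along this curve. So it remains to check that $\alpha$ and $\beta$ stay bounded. By Lemma B.3, $h=O(s^{c-3})$.

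- If $c$ is odd, then $c\ge5$, $u=1$ and $\gamma_{11}=O(s^{-2})$.
- If $c$ is even and $i\ne1$, then $u=O(s^{-1})$ and $\gamma_{11}=O(1)$.
- If $c$ is even and $i=1$, then $u=O(s)$ and $\gamma_{11}=s^{-2}$.

Since $c\ge4$, both $hu$ and $\gamma_{11}hu$ are bounded in each case.

Thus $\alpha$ and $\beta$ are restrictions of polynomials $a,b\in\mathbb C[\sigma]$. As functions on $\mathcal F=\mathcal X\times\mathbb C^p$, they are homogeneous and do not depend on the diagonal. So we may set the diagonal variables to zero and keep the components of degrees $d_0-1$ and $d_0$. Lemma 2.2 gives $\mathrm{ID}_{p,k}\le d_0$. ∎

## C Proofs of Sections 6 and 7

**Proof of Theorem 6.1.** Polynomial identities on the model remain valid for complex parameters, so we work over $\mathbb C$. Write $\lambda=\lambda_{1y}$. Let $T$ be the set of treatments, and put $O=\{1,\dots,p,y\}$ and $A=\{2,\dots,k+1\}$. Define
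$$\psi_i=\omega_{ii},\qquad l_v=\sqrt{-1}\,\Omega_{TT}^{-1/2}\Omega_{Tv}\quad(v\in O),\qquad\eta=l_y+\lambda l_1.$$
Let $L$ have rows $l_1^\top,\dots,l_p^\top$, and put $\Gamma=LL^\top$. Write $\mathbf e_v$ for the unit vectors. With $C=I+\lambda\mathbf e_y\mathbf e_1^\top$, equation (1) gives
$$\Sigma_{TT}=\Omega_{TT},\qquad\Sigma_{TO}=(\Omega_{TT}\Lambda_{TO}+\Omega_{TO})C^\top,$$
and
$$\Sigma_{OO}-\Sigma_{OT}\Sigma_{TT}^{-1}\Sigma_{TO}=C\big(\Omega_{OO}-\Omega_{OT}\Omega_{TT}^{-1}\Omega_{TO}\big)C^\top=:\begin{pmatrix}S&z\\z^\top&z_0\end{pmatrix}.$$
The blocks are
$$S=\Psi+\Gamma,\qquad z=\lambda\psi_1\mathbf e_1+\sum_{j\ge k+2}\omega_{jy}\mathbf e_j+L\eta,\qquad z_0=\lambda^2\psi_1+\omega_{yy}+\eta^\top\eta .$$
The rows in $A$ give $\eta=L_A^{-1}z_A$. Consequently,
$$\lambda=\frac{z_1-\Gamma_{1A}\Gamma_{AA}^{-1}z_A}{\psi_1},\qquad\omega_{jy}=z_j-\Gamma_{jA}\Gamma_{AA}^{-1}z_A,\qquad\omega_{yy}=z_0-\lambda^2\psi_1-z_A^\top\Gamma_{AA}^{-1}z_A. \tag{7}$$
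For fixed invertible $\Omega_{TT}$, the quantities $(\Sigma_{TO},\psi,L,z,z_0)$ are therefore birational coordinates on the space of the remaining parameters.

*Upper bound.* Let $d=\mathrm{ID}_{p,k}$. The proof of Lemma 2.2 gives a homogeneous identifying polynomial of degree $d$ in $\psi_i$ and the entries of $S$. Each entry of $S$ is a minor of $\Sigma$ of size $k+1$, divided by $\det\Sigma_{TT}$. Multiplying by $(\det\Sigma_{TT})^d$ thus identifies every $\omega_{ii}$, $i\le p$, in degree $(k+1)d$.

Now subtract $\omega_{ii}$ from $\sigma_{ii}$ for each $i\in A$, and call the resulting matrix $\tilde\Sigma$. By (7), the polynomial
$$\lambda\,\omega_{11}\det\tilde\Sigma_{(T,A),(T,A)}-\det\tilde\Sigma_{(T,A,1),(T,A,y)}$$
identifies $\lambda$. Its degree is $2k+2$, which is at most $(k+1)d$ because $d\ge2$ by Proposition 7.1.

*Lower bound.* In the new coordinates, $L\mapsto-L$ fixes $\Sigma$ and negates $\Omega_{TO}$. It changes every entry of $\Omega_{TO}$ and of $\Lambda_{TO}$. So none of these parameters is a rational function of $\Sigma$, and none can occur in a sequence as in Definition 2.1.

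Take such a sequence of degree at most $d$ that ends in $\lambda$. Let $q$ be its first member that is not a treatment variance. Then $q$ is one of $\psi_i$, $\lambda$, $\omega_{jy}$ and $\omega_{yy}$. Treatment variances are entries of $\Sigma$. Hence $qa=b$ on the model for some $a,b\in\mathbb R[\sigma]$ of degree at most $d$, with $a$ nonzero on the model.

Fix $\Omega_{TT}$ and $\Sigma_{TO}$ at general values. The entries of $\Sigma_{OO}$ then differ from those of $(S,z,z_0)$ by constants. So $a$ and $b$ become polynomials of degree at most $d$ in $(S,z,z_0)$, and $a$ is still nonzero on the model. By (7), $q$ is a polynomial in the free variables $(z,z_0)$, with coefficients that are rational in $(\psi,\Gamma)$.

Substitute $(z,z_0)=z^*+\zeta$, where $z^*$ is an affine function of $S$ and $\zeta$ is a vector of new variables. Among the monomials in $\zeta$ whose coefficient in $a$ is nonzero on the model, choose one of least degree. Comparing the coefficients of this monomial in $qa=b$ gives
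$$q(z^*)\,a^*(S)=b^*(S),\qquad\deg a^*,\deg b^*\le d,$$
where $a^*$ is nonzero on the factor analysis model.

If $q$ is $\psi_i$, $\lambda$ or $\omega_{yy}$, take $z^*=(\mathbf e_1,0)$. By (7), $q(z^*)$ is then $\psi_i$, $1/\psi_1$ or $-1/\psi_1$, respectively. If $q=\omega_{jy}$, take $z^*=(S\mathbf e_j,0)$. Since $\Gamma$ has rank $k$,
$$q(z^*)=S_{jj}-\Gamma_{jA}\Gamma_{AA}^{-1}\Gamma_{Aj}=S_{jj}-\gamma_{jj}=\psi_j .$$
In every case we obtain condition (2) of Lemma 2.2, after relabeling or exchanging the roles of $a^*$ and $b^*$. Hence $d\ge\mathrm{ID}_{p,k}$. ∎

**Proof of Proposition 7.1.** By Proposition 3.2, no nonzero form of degree at most $k$ vanishes on $\mathcal Y$. So Lemma 2.2 gives $\mathrm{ID}_{p,k}\ge k+1$.

If $p\ge2k+1$, choose disjoint sets $R,C\subseteq\{2,\dots,p\}$ of size $k$. The minor with rows $\{1\}\cup R$ and columns $\{1\}\cup C$ has the form $\gamma_{11}a(x)-b(x)$, where $a=\det L_R\det L_C$ is nonzero on $\mathcal Y$. Thus equality holds.

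Now let $p\le2k$, and suppose that a nonzero form $F=\gamma_{11}a(x)-b(x)$ of degree $k+1$ vanishes on $\mathcal Y$. The ideal of $\mathcal Y$ is homogeneous for the grading $\deg\gamma_{ij}=\mathbf e_i+\mathbf e_j$, so we may assume that $F$ is homogeneous for it too. Then $F$ is a linear combination of minors $\det\Gamma_{R,C}$ of size $k+1$, all with the same intersection $R\cap C$. This intersection has at least $2k+2-p\ge2$ elements, so it contains some $i\ne1$.

Let $\Gamma'$ be $\Gamma$ without row and column $i$, and let $v$ be the off-diagonal part of column $i$. Taking Schur complements in each minor gives
$$F=\gamma_{ii}\,F'(\Gamma'-vv^\top/\gamma_{ii}),\qquad\text{where }F'(\Gamma')=\partial F/\partial\gamma_{ii}.$$
But $F$ does not involve $\gamma_{ii}$. Hence $F'=0$ and $F=0$, a contradiction. ∎
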